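# Rigidity of Robust Blind Deconvolution via Local Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a blind deconvolution algorithm can be both *convergent* and *robust*. Convergent means that it returns a local minimizer of the regularized least squares objective. Robust means that its output, up to shifts, is continuous in the input at every image. We settle the question for three standard models, assuming periodic boundaries and a kernel window that is small relative to the image.

For total variation with weight below 1/20 and kernels in the simplex, every such algorithm reproduces the total variation denoiser, and its image never has more variation than the input. For smooth priors that strictly prefer blur, including smoothed total variation, it always returns a Dirac kernel. For the $\ell_1$ prior on real signals and an *arbitrary* set of kernels, it either always returns zero or reproduces the fit and cost of non-blind deconvolution with one fixed kernel. For total variation we also bound from below the jump that the kernel must make on sufficiently rough images, with no dependence on the image size.

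## 1 Introduction

Blind deconvolution asks for a sharp image and a blur kernel, given only their noisy convolution. Since the work of Chan and Wong (1998), a common approach has been to minimize a least squares misfit plus an image prior over both unknowns. For total variation (TV), the global minimum is attained by a *no-blur* solution, which denoises the input and declares the kernel to be a Dirac mass. The hope is therefore to find a good *local* minimizer.

Ravi, Mehta and Singh (2018) proposed a natural standard for such methods. An algorithm should provably converge to a local minimizer, and it should provably return nearly the same answer on nearby images. They introduced a mirror descent method, PRIDA, gave a convergence analysis for smooth objectives, and bounded the effect of noise on one update. This leaves open whether the *final output* of PRIDA, or of any other convergent method, can be robust. We show that it can be only if the method gives up deblurring.

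**Contribution.** Our results assume periodic boundaries. They place no restriction on initialization, step sizes, multiscale schemes or running time.

1. For TV with weight below $1/20$ and simplex kernels, the reblurred output of every robust and convergent algorithm on the cube of images **equals the TV denoising of the input** (Theorem 6).
2. For smooth priors that strictly prefer blur, convex or not, every such algorithm **returns a Dirac kernel on every input** (Theorem 8). Here and in item 1, the kernel may be up to a quarter of the image wide.
3. For the $\ell_1$ prior, **no choice of kernel constraint helps**. With kernels up to a tenth of the image wide, every such algorithm on $\mathbb R^n$ returns zero or matches non-blind deconvolution with one fixed kernel (Theorem 9).
4. For TV on rough images, every stationary kernel is a Dirac or lies at an explicit distance from all Diracs (Theorem 12).

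### 1.1 Prior Work

Levin et al. (2009), Benichoux et al. (2013) and Perrone and Favaro (2016) showed that the global optimum favors the no-blur solution. These results do not restrict the other local minimizers, and Perrone and Favaro observe one numerically at the true kernel. Other normalizations of the kernel remove the bias towards no blur (Zhang et al., 2017; Jin et al., 2018) and lead to recovery guarantees for random sparse signals (Kuo et al., 2020).

The known stability results are local in the data. Durand and Nikolova (2006) study smooth branches of local minimizers for nonconvex regularized least squares. Closest to our work, Nguyen, Pauwels and Weiss (2025) prove that, under a Morse–Bott hypothesis on the prior, the true pair is a local minimizer that moves smoothly with nearby data. They also show that priors which prefer blur have no-blur global minimizers. Pinilla and Egiazarian (2026) prove stability of stationary points in a random subspace model with small noise. Our question is whether such local branches can be joined into one continuous algorithm.

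On the negative side, Krahmer and Stöger (2021) exhibit instability of a particular convex program, and Gandikota et al. (2022) attack deblurring networks empirically. Ohayon et al. (2024) trade perceptual quality against Lipschitz constants. Vansover-Hager et al. (2026) study the sensitivity of mirror descent to its initialization. Our rigidity theorems assume neither a particular method nor any level of accuracy.

Two known ideas guide the proofs. Gribonval and Nikolova (2020), extending Moreau, show that *global* minimizers of penalized least squares derive from a convex potential. Lemma 2 extends this to continuous selections of *local* minimizers. Lemma 4 is related to the Bunt–Motzkin theorem that sets with unique nearest points are convex. Kainen et al. (1999) used that circle of ideas to rule out continuous best approximation by neural networks.

## 2 The Blind Deconvolution problem

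Images are real functions on $(\mathbb Z/N\mathbb Z)^2$, viewed as vectors in $\mathbb R^n$ with $n=N^2$. Distances between pixels are $\ell_\infty$ distances, and $\|\cdot\|$ is the Euclidean norm. Let $S_x$ be the shift by $x$, and let $\delta_x$ be the Dirac mass at $x$. Kernels are supported in the window $W=\{0,\dots,w-1\}^2$, where $w\ge2$. We write $k*f=Kf=\sum_xk_xS_xf$. The model has two components.

**Component 1)** The prior $J$ is shift invariant, and either convex or continuously differentiable. The main example is $J=\lambda\,\mathrm{TV}$ with $\lambda>0$, where $\mathrm{TV}(f)=\sum_i\|\nabla f(i)\|_p$ and $\nabla$ takes forward differences. We allow $p=1$ (anisotropic) and $p=2$ (isotropic).

**Component 2)** The kernel lies in a nonempty set $\mathcal K\subseteq\mathbb R^W$. The main example is the probability simplex $\Delta$.

Given an input $b$, the problem is
$$\min_{f,\;k\in\mathcal K}\ \mathcal L_b(f,k):=\tfrac12\|k*f-b\|^2+J(f).\tag{1}$$
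We call $u=k*f$ the *fit* and $r=b-u$ the *residual*. Every local minimizer satisfies
$$K^\top r\in\partial J(f),\tag{2}$$
where $\partial J=\{\nabla J\}$ in the smooth case. If $\mathcal K=\Delta$, it also satisfies
$$\langle r,S_xf\rangle=\langle r,S_yf\rangle\quad\text{for all }x,y\in\operatorname{supp}k.\tag{3}$$
We call feasible pairs with these properties *stationary*. When $J$ is a seminorm, (2) says that
$$K^\top r\in B:=\partial J(0)\qquad\text{and}\qquad\langle r,u\rangle=J(f).\tag{4}$$

For convex $J$, the denoiser $\operatorname{prox}_J(b)$ is the minimizer of $\frac12\|g-b\|^2+J(g)$. Since $J(k*f)\le J(f)$ for $k\in\Delta$, the pair $(\operatorname{prox}_J(b),\delta_0)$ is a global minimizer of (1) over the simplex.

We will use the two lowest frequencies. For $m\in\{1,2\}$, put $v_m(x)=\cos(2\pi x_m/N)$ and $\hat g(m)=\sum_xg(x)e^{-2\pi\mathrm ix_m/N}$.

* **(F1)** If $N\ge4w$ and $k\in\Delta$, then $|\hat k(m)|\ge1/\sqrt2$, because the phases involved lie in a quarter of the circle.
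* **(F2)** If $S_jg=g$ and $j_m\ne0$, then $\hat g(m)=0$, and hence $\langle g,v_m\rangle=0$.

## 3 Robust and Convergent Algorithms

An *algorithm* on an open convex set $\Omega$ is any map $b\mapsto z(b)=(f(b),k(b))$ with $k(b)\in\mathcal K$. Opposite shifts of the image and the kernel do not change the fit. To avoid counting such shifts as instability, we compare outputs in the distance
$$\min_x\big(\|S_xf-f'\|+\|S_{-x}k-k'\|\big).$$

**Definition 1.** *An algorithm is* robust and convergent *if one of the following holds.*

* **(A)** *It is continuous, and $z(b)$ is a local minimizer of (1) for every $b\in\Omega$.*
* **(B)** *It is locally Lipschitz, and $z(b)$ is a local minimizer of (1) for almost every $b\in\Omega$.*

Case (B) allows for gradient methods, which may stop at a saddle point on exceptional inputs.

In the rest of this section we fix a robust and convergent algorithm. Its fit $u(b)$, residual $r(b)$ and value $V(b)=\mathcal L_b(z(b))$ are continuous, and in case (B) they are locally Lipschitz. Conditions (2) and (3) are preserved by shifts and limits, so $z(b)$ is stationary for every $b$.

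*Roadmap.* We first show that $V$ is differentiable with gradient $r$, and that it cannot curve upwards in any direction that the output can absorb at linear cost. For seminorms we then show that the fit is governed by one convex set. Section 4 identifies that set.

**Removing the mean.** Suppose that $\mathcal K=\Delta$ and that $J$ ignores additive constants. By (2), $r$ has mean zero, so $f$ and $b$ have the same mean. Let $X$ be the space of mean-zero images, let $\operatorname{osc}b=\max b-\min b$, and let $\Omega_0=\{b\in X:\operatorname{osc}b<1\}$. The map
$$(b,\theta)\mapsto b+\big(\theta(1-\operatorname{osc}b)-\min b\big)\mathbf 1$$
is a locally bi-Lipschitz bijection from $\Omega_0\times(0,1)$ onto $(0,1)^n$.

Fixing $\theta$ and subtracting the mean from $f$ turns an algorithm on the cube into one on $\Omega_0$ with $f\in X$. It is robust and convergent for every $\theta$ in case (A), and for almost every $\theta$ in case (B) by Fubini's theorem. Our conclusions pass to limits, so it suffices to prove them for these reduced algorithms. In the same way, $(b,\theta)\mapsto b+\theta\mathbf 1$ reduces the domain $\mathbb R^n$ to $X$. The lemmas below hold in either ambient space, $X$ or $\mathbb R^n$.

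**Comparing local minimizers at different inputs.** A local minimizer may be optimal only in a tiny neighborhood. We handle this with a countable cover. Let $(U_j)$ be a countable base of open sets of pairs $(f,k)$, and define the *cells*
$$E_j=\{b\in\Omega:\ z(b)\in U_j\text{ and }z(b)\text{ minimizes }\mathcal L_b\text{ over the feasible part of }U_j\}.$$
The cells cover $\Omega$ in case (A), and almost all of $\Omega$ in case (B). Lebesgue's density theorem, applied to their closures, shows that almost every $b$ lies in a cell $E_j$ such that
$$\operatorname{dist}(b+tv,E_j)=o(t)\quad\text{as }t\to0,\ \text{for every }v.\tag{5}$$

**Lemma 2.** *The function $\psi(b)=\frac12\|b\|^2-V(b)$ is convex and continuously differentiable, with $\nabla\psi=u$. Hence $\nabla V=r$.*

**Proof.** See the appendix. ∎

Call a direction $d$ *flat at $b$* if there is a continuous curve of feasible pairs $(f_t,k_t)$, for $t$ near $0$, such that
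$$(f_0,k_0)=z(b),\qquad k_t*f_t=u+td,\qquad J(f_t)=J(f)+t\langle r,d\rangle.$$
We need two examples.

* If $\mathcal K=\Delta$ and $x,y\in\operatorname{supp}k$, then $S_xf-S_yf$ is flat. Keep $f$, take $k_t=k+t(\delta_x-\delta_y)$, and use (3).
* If $J=\lambda\|\cdot\|_1$ and $f(x)\neq0$, then every multiple of $S_xk$ is flat. Keep $k$, move $f$ along $\delta_x$, and use (2).

**Lemma 3.** *For almost every $b$, the function $V$ has a second order expansion at $b$, and $\langle D^2V(b)d,d\rangle\le0$ for every direction $d$ that is flat at $b$.*

**Proof.** Convex functions have second order expansions almost everywhere, by Alexandrov's theorem. By Lemma 2, so does $V$. Take such a point $b$ at which (5) also holds, and choose $b_t=b+td+e_t\in E_j$ with $e_t=o(t)$. For small $t$ we have $(f_t,k_t)\in U_j$, and so
$$V(b_t)\le\mathcal L_{b_t}(f_t,k_t)=\tfrac12\|r+e_t\|^2+J(f)+t\langle r,d\rangle=V(b)+\langle r,b_t-b\rangle+o(t^2).$$
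Since $\nabla V(b)=r$, the claim follows. ∎

Now let
$$C=\{b\in\Omega:u(b)=0\}.$$
This set is closed in $\Omega$, and $\partial C$ will denote its boundary within $\Omega$.

**Lemma 4.** *Let $J$ be a seminorm.*

1. *If $t\ge-1$ and $b+tu(b)\in\Omega$, then $u(b+tu(b))=(1+t)u(b)$.*
2. *The set $C$ is convex. If $r(b)\in\Omega$, then $r(b)=P(b)$, where $P$ is the projection onto the closure of $C$. In particular, $r=P$ near every point of $C$.*
3. *If $C$ has interior points, then every $q\in\partial C$ is a limit of inputs $b\notin C$ at which every flat direction is a multiple of $u(b)$.*

**Proof.** By (4),
$$\psi=\langle u,b\rangle-\tfrac12\|u\|^2-J(f)=\tfrac12\|u\|^2.$$
So $\varphi=\|u\|=\sqrt{2\psi}$ has the unit gradient $u/\|u\|$ wherever it is positive. It is therefore 1-Lipschitz on $\Omega$.

*Part 1.* We may assume $u(b)\ne0$. By Peano's theorem, $\nabla\varphi$ has a maximal integral curve through $b$ in the open set $\{\varphi>0\}$. The curve has unit speed, and $\varphi$ increases along it at unit rate. Since $\varphi$ is 1-Lipschitz, the curve is straight. It continues until it leaves $\Omega$ or $\varphi$ reaches zero. The identity $u=\varphi\nabla\varphi$ gives the claim for $t>-1$, and continuity gives it for $t=-1$.

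*Part 2.* The set $C=\{\psi\le0\}$ is convex by Lemma 2. If $r(b)\in\Omega$, then $r(b)\in C$ by part 1. For every $c\in C$ we have $\|b-r(b)\|=\varphi(b)-\varphi(c)\le\|b-c\|$, so $r(b)=P(b)$.

*Part 3.* Let $O$ be a small ball about $q$ on which $r=P$. Near $q$, the set $\partial C$ is a graph over an open subset of a hyperplane. Let $\pi$ be the orthogonal projection onto that hyperplane. Over an open set of values, each fiber of the Lipschitz map $\pi\circ P$ in $O\setminus C$ contains a normal segment, so it has positive length. By the coarea formula, the Jacobian of $\pi\circ P$ is nonzero on a subset of $O\setminus C$ of positive measure.

At almost every point $b$ of this subset, $D^2V(b)=DP(b)$ is symmetric and positive semidefinite, with a kernel of dimension at most one. That kernel contains $u(b)$ by part 1, and it contains every flat direction by Lemma 3. Since $O$ was arbitrarily small, the claim follows. ∎

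The last lemma lets us move a point of $C$ in any direction that is orthogonal to the nearby normals.

**Lemma 5.** *Suppose that $C$ is convex and has interior points, and let $O\subseteq\Omega$ be an open ball. If every point of $\partial C\cap O$ has a nonzero outer normal orthogonal to $v$, then $q\in C\cap O$ and $q+v\in O$ imply $q+v\in C$.*

**Proof.** Take an interior point $c$ of $C$ close to $q$. If the segment $[c,c+v]$ met $\partial C$, a supporting hyperplane at the meeting point would contain $c$, which is impossible. So $c+v\in C$. Now let $c\to q$. ∎

## 4 Rigidity, Jumps, and More

We start with total variation on the simplex. The restriction on $\lambda$ below is mild, since Ravi et al. (2018) use weights below $10^{-3}$.

**Theorem 6.** *Let $\mathcal K=\Delta$ and $N\ge4w$. Assume one of the following.*

* *$\Omega=(0,1)^n$ and $J=\lambda\,\mathrm{TV}$ with $0<\lambda<1/20$.*
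* *$\Omega=\mathbb R^n$ and $J$ is any shift invariant seminorm that vanishes exactly on the constants.*

*Then every robust and convergent algorithm satisfies, for every $b\in\Omega$,*
$$k*f=\operatorname{prox}_J(b)\qquad\text{and}\qquad J(f)=J(\operatorname{prox}_J(b))\le J(b).$$
*In particular, its output is a global minimizer. For isotropic TV, $k$ is a Dirac whenever $\operatorname{prox}_J(b)$ has a pixel with a nonzero gradient whose direction occurs at no other pixel at distance less than $w$.*

**Proof.** We remove the mean, so that $\Omega$ is $\Omega_0$ or $X$. Then $J$ is a norm, and $B$ is compact with $0$ in its interior. Steps 1 to 4 show that $C=B$, and Step 5 deduces the theorem.

*Step 1: first bounds on $C$.* If $b\in B$, then (4) gives
$$\|u\|^2=\langle b,u\rangle-J(f)\le J(u)-J(f)\le0.$$
Hence $B\subseteq C$.

At an input $q\in C$ the residual is $q$, so $K^\top q\in B$. By (F1), there is a sinusoid $g$ of the same frequency as $v_m$, with amplitude at most $\sqrt2$, such that $k*g=v_m$. Therefore
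$$|\langle q,v_m\rangle|=|\langle K^\top q,g\rangle|\le J(g),$$
which is bounded independently of $q$. For TV we have $J(g)\le4\sqrt2\lambda N$ and $\|v_m\|^2=N^2/2$. Since $N\ge8$,
$$|\langle q,v_m\rangle|/\|v_m\|^2\le\tfrac32\lambda\qquad\text{for all }q\in C.\tag{6}$$

*Step 2: if $q\in\partial C$ and $k(q)$ is not a Dirac, then $q\pm\epsilon v_m\in C$ for some $m$ and some $\epsilon>0$.* The support of $k(q)$ contains two points that differ by some $j\ne0$. By continuity, the same holds for $k(b)$ throughout a ball $O$ about $q$.

Fix $q'\in\partial C\cap O$, and take inputs $b\to q'$ as in Lemma 4(3). At each of them there is a flat direction $d=S_xf-S_yf$ with $x-y=j$, and $d$ is a multiple of $u$. But $\langle r,d\rangle=0$ by (3), while $\langle r,u\rangle=J(f)>0$. Thus $d=0$, and so $S_ju=u$.

The vector $u/\|u\|$ is an outer normal of $C$ at $P(b)$. Passing to a limit gives an $S_j$-invariant unit normal at $q'$. Choose $m$ with $j_m\neq0$. By (F2) this normal is orthogonal to $v_m$, and Lemma 5 applies.

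*Step 3: boundary points lie in $B$.* If $\Omega=X$, put $\Omega'=X$. Otherwise put $\Omega'=\{b\in X:\operatorname{osc}b<1-12\lambda\}$. In the second case, every $p\in B$ has $\|p\|_\infty\le J(\delta_0)\le4\lambda$. Since $20\lambda<1$, we have $B\subset\Omega'$ in both cases.

Let $q\in\partial C\cap\Omega'$ have outer normal $\nu$, and consider the convex set
$$\Phi=\{q'\in C:\ q'-q\in\operatorname{span}(v_1,v_2),\ \langle\nu,q'-q\rangle=0\}\subseteq\partial C.$$
It is bounded by Step 1. When $\Omega=\Omega_0$, (6) gives $\operatorname{osc}(q'-q)\le12\lambda$ on $\Phi$, so $\Phi$ stays away from the boundary of $\Omega$. Thus $\Phi$ is compact.

Let $q'$ be an extreme point of $\Phi$. If $k(q')$ were not a Dirac, Step 2 would give $q'\pm\epsilon v_m\in C$. Both points would lie in the supporting hyperplane and hence in $\Phi$, contradicting extremality. So $k(q')$ is a Dirac, and $K^\top q'\in B$ gives $q'\in B$. All extreme points of $\Phi$ therefore lie in $B$, and so does $q$.

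*Step 4: $C=B$.* The set $\Omega'\setminus B$ is connected, and it misses $\partial C$ by Step 3. By Step 1 it contains a point outside $C$, namely $2\lambda v_1$ when $\Omega=\Omega_0$ and a large multiple of $v_1$ otherwise. So it is disjoint from $C$. Since $C$ is convex, $C=B$.

*Step 5: conclusion.* Take $b\in\Omega\setminus B$ and let $p=P(b)$. By Lemma 4(2), $u(p+t(b-p))=t(b-p)$ for small $t>0$. Lemma 4(1) extends this to $t=1$. So $u(b)=b-P(b)$ on all of $\Omega$, and this is $\operatorname{prox}_J(b)$ by Moreau's decomposition. Then $r\in\partial J(u)$, which gives $J(u)=\langle r,u\rangle=J(f)$. The bound $J(u)\le J(b)$ follows from the definition of the denoiser.

Finally, let TV be isotropic. The equality $J(u)=J(f)$ forces equality, at every pixel $i$, in the triangle inequality for $\nabla u(i)=\sum_xk_x\nabla f(i-x)$. Let $i$ be the pixel in the statement, and pick $x\in\operatorname{supp}k$ with $\nabla f(i-x)\ne0$. If another point $y$ were in the support, both $\nabla u(i)$ and $\nabla u(i-x+y)$ would be positive multiples of $\nabla f(i-x)$. This contradicts the choice of $i$. ∎

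**Remark 7.** The conclusion is attained, since $(\operatorname{prox}_J(b),\delta_0)$ is a 1-Lipschitz selection of global minimizers. Some bound on the window is also necessary. If $W$ is the whole image, the uniform kernel together with the constant image is another robust and convergent algorithm.

### 4.1 Smooth Priors

Gradient methods are usually analyzed for a smoothed prior, such as $\lambda\sum_i(\epsilon^2+\|\nabla f(i)\|^2)^{1/2}$. We say that a continuously differentiable prior *strictly prefers blur* if
$$\langle\nabla J(f),f-S_xf\rangle>0\quad\text{whenever }S_xf\ne f.\tag{7}$$
In words, mixing in a little of a shifted copy lowers $J$. Condition (7) holds for every differentiable shift invariant prior that is strictly convex on $X$, including smoothed TV. It does not require convexity.

**Theorem 8.** *Let $\mathcal K=\Delta$ and $N\ge4w$, and let $\Omega$ be $(0,1)^n$ or $\mathbb R^n$. Let $J$ be continuously differentiable, invariant under shifts and additive constants, and satisfy (7). Then every robust and convergent algorithm returns a Dirac kernel for every $b\in\Omega$, and $u+\nabla J(u)=b$.*

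**Proof.** We remove the mean. Let $\Omega^*$ be the set of inputs with $\hat b(1)\ne0$ and $\hat b(2)\neq0$. It omits two subspaces of codimension two, so it is connected and has full measure in $\Omega$.

For $b\in\Omega^*$, no nonzero shift fixes $f(b)$. Indeed, suppose that $S_jf=f$ with $j_m\ne0$. Then $S_j$ also fixes $u$ and $K^\top r=\nabla J(f)$. By (F1) and (F2), $\hat u(m)=\hat r(m)=0$, so $\hat b(m)=0$.

*Step 1: some input in $\Omega^*$ receives a Dirac.* Averaging (7) over $x$ gives $\langle\nabla J(f),f\rangle>0$ for nonzero $f\in X$, and hence $J(f)>J(0)$. At $b=0$, (2) gives $\langle\nabla J(f),f\rangle=-\|u\|^2$, so $f=0$. Thus $V(0)=J(0)<V(b)$ for all $b\ne0$.

It follows that, for small $\epsilon>0$, the function $V(b)-\epsilon\|b\|^2$ has a local minimizer $b_1$. Then $b_1$ is a strict local minimizer of
$$g(b)=V(b)-\epsilon\|b\|^2+\tfrac\epsilon2\|b-b_1\|^2,$$
and $g$ is semiconcave by Lemma 2.

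We now use Jensen's lemma (Crandall et al., 1992, Lemma A.3). It states that, near a strict local minimizer of a semiconcave function, the local minimizers of its small linear perturbations form a set of positive measure. Hence $D^2V\succeq\epsilon I$ on a set of positive measure. By Lemma 3, some $b\in\Omega^*$ has no nonzero flat direction. Since no nonzero shift fixes $f(b)$, the kernel $k(b)$ is a Dirac.

*Step 2: every input receives a Dirac.* The set of inputs with a Dirac kernel is closed. To see that it is open in $\Omega^*$, suppose that $b\in\Omega^*$ and $k(b)=\delta_x$. For $y\ne x$, conditions (2) and (7) give
$$\langle r,S_xf-S_yf\rangle=\langle\nabla J(f),f-S_{y-x}f\rangle>0.$$
For nearby inputs, after aligning shifts, these inequalities persist and $x$ remains in the support. By (3), the support contains no other point.

Since $\Omega^*$ is connected and dense, the kernel is a Dirac everywhere. Then (2) reads $r=\nabla J(u)$. ∎

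### 4.2 Arbitrary Kernel Sets

One might blame the results so far on the simplex, which makes the no-blur solution globally optimal. We now show that the obstruction survives any change of constraint for $J=\lambda\|\cdot\|_1$. This is the standard prior for sparse signals and for a derivative of an image.

**Theorem 9.** *Let $J=\lambda\|\cdot\|_1$ with $\lambda>0$, let $\Omega=\mathbb R^n$ and $N\ge10w$, and let $\mathcal K$ be any nonempty subset of $\mathbb R^W$. For every robust and convergent algorithm, either $f(b)=0$ for all $b$, or there is a single $k_0\in\mathcal K$ such that*
$$k(b)*f(b)=k_0*f_0\qquad\text{and}\qquad\|f(b)\|_1=\|f_0\|_1$$
*for every $b$ and every minimizer $f_0$ of the non-blind objective $\mathcal L_b(\cdot,k_0)$.*

*Plan of Attack.* Start from an input on $\partial C$, where a spike is about to appear in $f$. Brighten a distant pixel until another spike is about to appear there. The kernel does not change during this motion, yet it ends up determined by the distant pixels alone. So it cannot depend on the data near the first spike.

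**Proof.** Call the vectors $\pm\lambda^{-1}S_xk(b)$ the *atoms* of $b$. This finite set varies continuously with $b$. By (4),
$$\langle q,a\rangle\le1\quad\text{for every }q\in C\text{ and every atom }a\text{ of }q.\tag{8}$$
Also $\|u\|^2\le(\|K^\top b\|_\infty-\lambda)\|f\|_1$, so $C$ contains a neighborhood of $0$. If $C=\mathbb R^n$, then (4) gives $f\equiv0$. Assume from now on that $C\neq\mathbb R^n$.

*Step 1: the normals of $C$ are generated by atoms.* Let $C^\circ=\{a:\langle c,a\rangle\le1\text{ for all }c\in C\}$. For $q\in\partial C$, let $F(q)=\{a\in C^\circ:\langle q,a\rangle=1\}$. This is a face of $C^\circ$, and it is the subdifferential at $q$ of the gauge of $C$. Let $A(q)$ be the set of atoms of $q$ that lie in $F(q)$. As $q'\to q$, every limit point of elements of $A(q')$ lies in $A(q)$.

We first show that $A(q)$ is nonempty. Take inputs $b\to q$ as in Lemma 4(3), and for each choose $x$ with $f(x)\ne0$. The atom $a=\lambda^{-1}\operatorname{sign}(f(x))S_xk$ is flat and has $\langle r,a\rangle=1$. Since $\langle r,u\rangle>0$, it is a positive multiple of $u$, which is an outer normal at $r=P(b)$. So $a\in C^\circ$, and any limit point of these atoms lies in $A(q)$.

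The subdifferential of a finite convex function is the convex hull of the limits of nearby gradients (Rockafellar, 1970, Theorem 25.6). By homogeneity we may take these gradients at points $q'\in\partial C$, where each is the only element of $F(q')$ and so lies in $A(q')$. Hence $F(q)=\operatorname{conv}A(q)$. The atoms of $q$ have equal norms, so every element of $A(q)$ is extreme in $F(q)$. We conclude that
$$A(q)=\{a:\ a\text{ is an extreme point of }C^\circ\text{ and }\langle q,a\rangle=1\}.\tag{9}$$

*Step 2: if $|A(q)|\le2$, then all points of $\partial C$ near $q$ have the same atoms.* Let $Z$ be the union of the supports of the elements of $A(q)$. Let $\mathcal N$ be the set of $q'\in\partial C$ such that every element of $A(q')$ has a support that meets $Z$. This set contains $q$, and it is open in $\partial C$ by the limit property in Step 1.

At most $2(5w-4)<N$ columns lie within distance $2w-2$ of $Z$. Choose a pixel $y$ in another column, and let $Y$ be the set of pixels at distance less than $w$ from $y$. Then, for $q'\in\mathcal N$, all elements of $A(q')$ vanish on $Y$. Define the convex function
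$$\sigma(\xi)=\max\{\langle\xi,a\rangle:\ a\in C^\circ,\ \operatorname{supp}a\subseteq Y\},\qquad\xi\in\mathbb R^Y.$$
By homogeneity, the points of $\{\sigma=1\}$ where $\sigma$ is not differentiable have surface measure zero. So we can fix $\xi$, as close to $q|_Y$ as we like, such that the line $\xi+\mathbb R\delta_y$ misses them.

Let $q'\in\partial C$ be near $q$, and take $a\in A(q')$. Replace the entries of $q'$ on $Y$ by $\xi$, and call the result $q_0$. By Lemma 5, $q_0\in C$. Since $\langle q_0,a\rangle=1$ and $q_0$ is near $q$, we have $q_0\in\mathcal N$.

Put $q_t=q_0+t\delta_y$. As long as $q_t\in C$, we have $\langle q_t,a\rangle=1$, so $a\in A(q_t)$ by (9). Thus $q_t$ has the same atoms as $q'$. One of these atoms is positive at $y$, so by (8) there is a largest $t_*\geq0$ with $q_{t_*}\in C$.

Some $a'\in A(q_{t_*})$ has $a'(y)\ne0$. Otherwise (9) would give $A(q_{t_*})\subseteq A(q_0)$, so $q_{t_*}\in\mathcal N$, and Lemma 5 would let us increase $t_*$.

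The atom $a'$ is supported in $Y$ and attains $\sigma(\xi+t_*\delta_y)=1$. By the choice of $\xi$,
$$a'=\nabla\sigma(\xi+t_*\delta_y).$$
So the convex function $t\mapsto\sigma(\xi+t\delta_y)$ takes the value $1$ at $t_*$ with nonzero derivative. This can happen for at most two values of $t$. Hence $a'$ is one of at most two vectors that do not depend on $q'$. The atoms of $q'$ are the signed shifts of $a'$, so the set of atoms takes at most two values near $q$. By continuity it is constant near $q$.

*Step 3: all points of $\partial C$ have the same atoms.* Three distinct elements of $A(q)$ lie on a sphere and in the hyperplane $\langle q,\cdot\rangle=1$, so they are linearly independent. By the Anderson–Klee theorem (Schneider, 2014, Section 2.2), the boundary points whose normal cone has dimension at least three have $\sigma$-finite $(n-3)$-dimensional Hausdorff measure.

Locally, $\partial C$ is a Lipschitz graph over a ball in $\mathbb R^{n-1}$. Removing such a small set leaves a dense connected subset of the graph. By Step 2 and continuity, the set of atoms is locally constant on all of $\partial C$.

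Step 2 also produced normals $a$ and $a'$ with disjoint supports. Thus $C$ is neither a half-space nor a slab, so $\partial C$ is connected and $C=\operatorname{conv}\partial C$. The atoms on $\partial C$ are therefore those of a single kernel $k_0\in\mathcal K$.

*Step 4: conclusion.* Let $C_0=\{q:\|K_0^\top q\|_\infty\le\lambda\}$. By (8), $\partial C\subseteq C_0$, so $C\subseteq C_0$. If $b\notin C$, the segment $[0,b]$ crosses $\partial C$ at some $q$, and any $a\in A(q)$ has $\langle b,a\rangle>1$. Hence $C=C_0$.

By (4), the residual of any minimizer $f_0$ of $\mathcal L_b(\cdot,k_0)$ is the projection of $b$ onto $C_0$. By Lemma 4(2), so is $r(b)$. The fits therefore agree, and then so do the $\ell_1$ norms, again by (4). ∎

**Remark 10.** *Which remedies does this cover?* The set $\mathcal K$ may be the unit sphere, a set of centered kernels, or a parametric family. A weight $\|k\|_p\|f\|_1$ on the simplex is covered after rescaling $k$ and $f$. On the sphere the consequence is concrete. If $f(b)$ is a single spike, then $\|k_0*f_0\|=\|f_0\|_1$, which forces $k(b)$ to be a signed shift of $k_0$. So the algorithm can explain an isolated point source by only one blur.

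### 4.3 Finitely Many Iterations

After $T$ steps, an iterative method such as PRIDA computes a map $b\mapsto z^T(b)$ that is typically continuous. The obstruction then appears in its Lipschitz constant.

**Corollary 11.** *Assume the setting of Theorem 6, 8 or 9, with $\mathcal K$ closed. Suppose that $z^T(b)$ converges to a local minimizer for almost every $b$. Then either the Lipschitz constant of $z^T$ on $\Omega$ tends to infinity, or the limit satisfies the conclusion of that theorem for almost every $b$.*

**Proof.** If a subsequence of the Lipschitz constants is bounded, the limit is Lipschitz on a set of full measure. It extends to $\Omega$ as an algorithm of type (B). ∎

The rigidity theorems do not say how large a discontinuity is, and their proofs use inputs of low contrast. For TV we can also measure the discontinuity at inputs of high contrast. For nonconstant $b$, define
$$\kappa(b)=\min_{0<\|x\|_\infty<w}\Big(1-\frac{\mathrm{TV}(b+S_xb)}{2\,\mathrm{TV}(b)}\Big)-\frac{32\lambda n}{\mathrm{TV}(b)}.$$
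The first term is the smallest fraction of its variation that $b$ loses when averaged with a shifted copy. The second compares $\lambda$ with the variation per pixel. We call $b$ *rough* if $\kappa(b)>0$. For $k\in\Delta$, let $\tau(k)=1-\max_xk_x$, which is half the $\ell_1$ distance to the nearest Dirac.

**Theorem 12.** *Let $\mathcal K=\Delta$ and $J=\lambda\,\mathrm{TV}$. At every stationary pair for a nonconstant input $b$, either $k$ is a Dirac or $\tau(k)\ge\kappa(b)/4$.*

**Proof.** Write $\tau=\tau(k)$. Since $\kappa(b)\le1$, we may assume $0<\tau<1/4$. Shift the pair so that the largest entry of $k$ is at $0$, and let $x\ne0$ be another point of its support. Every shift invariant seminorm $|\cdot|$ satisfies $|k*g|\ge(1-2\tau)|g|$, and the same holds with $K^\top$ in place of $K$.

The residual has mean zero. Applying this inequality to the dual norm of $J$ and using (4), we get
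$$\langle r,g\rangle\le\frac{J(g)}{1-2\tau}\quad\text{for all }g.\tag{10}$$
By (3) and (4), $\langle r,f+S_xf\rangle=2J(f)$. Hence
$$J(u+S_xu)\ge(1-2\tau)J(f+S_xf)\ge2(1-2\tau)^2J(f)\ge2(1-4\tau)J(u).$$
Taking $g=\pm\delta_i$ in (10) gives $\mathrm{TV}(r)\le4\|r\|_1\le16\lambda n/(1-2\tau)$. Since $b=u+r$,
$$\mathrm{TV}(b+S_xb)\ge2(1-4\tau)\big(\mathrm{TV}(b)-\mathrm{TV}(r)\big)-2\,\mathrm{TV}(r)\ge2(1-4\tau)\mathrm{TV}(b)-64\lambda n.$$
Dividing by $2\,\mathrm{TV}(b)$ gives $\kappa(b)\le4\tau$. ∎

Let $I$ be a segment of inputs on which $\kappa\ge\kappa_0>0$. An example is the segment from a rough sharp image to a mildly blurred copy. Suppose that an algorithm returns stationary pairs on $I$, with a Dirac at one end and not at the other. By Theorem 12, its kernel jumps by at least $\kappa_0/2$ in $\ell_1$ somewhere on $I$. There is a similar statement for the iterates of a method whose stationarity errors are summable, as in the usual $O(1/T)$ analyses.

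**Corollary 13.** *In the setting of Theorem 12, let $I$ be as above and assume the following.*

1. *The iterates $z^T(b)$, for $b\in I$, stay in a compact set of feasible pairs.*
2. *There is a continuous function $e(b,z)\ge0$, vanishing only at stationary pairs, with $\sum_Te(b,z^T(b))\le M$ for all $b\in I$.*
3. *The kernels converge to a Dirac at one end of $I$, and to a kernel that is not a Dirac at the other.*

*Let $\Lambda_T$ be the Lipschitz constant of $z^T$ on $I$. Then $\sum_{T\ge T_0}1/\Lambda_T<\infty$ for some $T_0$. In particular, $\Lambda_T$ is not $O(T\log T)$.*

**Proof.** By Theorem 12 and compactness, $e$ is at least some $e_0>0$ at every iterate with $\tau\in[\kappa_0/12,\kappa_0/6]$. At the two ends of $I$, the limits of $\tau$ are $0$ and at least $\kappa_0/4$.

So, for every large $T$ with $\Lambda_T<\infty$, the value $\tau(k^T(b))$ lies in $[\kappa_0/12,\kappa_0/6]$ on a subsegment of length at least $\kappa_0/(12\Lambda_T)$. Each $b$ belongs to at most $M/e_0$ of these subsegments. Their total length is therefore finite. ∎

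Thus a bound for one update cannot be summed into a linear bound for the whole run, as it can in the convex stability theory of Hardt et al. (2016).

## 5 Conclusion

For total variation, for smooth priors that strictly prefer blur, and for the $\ell_1$ prior with any kernel set, a robust and convergent algorithm gains nothing from being allowed to choose the kernel. This holds under the stated bounds on the window and the weight, with periodic boundaries. In these models, a method that does better than a fixed kernel must be discontinuous somewhere, or must sometimes return a point that is not a local minimizer.

The results leave room for stability near particular inputs, for early stopping, and for schemes that do not minimize (1), such as the delayed normalization studied by Perrone and Favaro (2016). We have not treated additive kernel penalties or other boundary conditions. We do not know whether Theorem 9 holds with TV in place of the $\ell_1$ norm.

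## Appendix: Details of Lemma 2

We use an elementary fact.

**Fact.** *If a continuous function $h$ on $[0,1]$ is nondecreasing on each of countably many sets that cover $[0,1]$, then it is nondecreasing.*

To see this, suppose that $s<t$ and $h(s)>h(t)$. For each $c\in(h(t),h(s))$, let $t_c$ be the first point of $[s,t]$ where $h=c$. Then $c<c'$ implies $t_{c'}<t_c$. There are uncountably many values of $c$, so two of these points lie in the same set, which is a contradiction.

**Proof of Lemma 2.** If $b$ and $b'$ lie in the same cell, then $\mathcal L_{b'}(z(b'))\le\mathcal L_{b'}(z(b))$, and likewise with the roles exchanged. Expanding the squares gives
$$\langle u(b),b'-b\rangle\le\psi(b')-\psi(b)\le\langle u(b'),b'-b\rangle.\tag{11}$$

*Case (A).* Take a segment $b_t=b+tv$, $t\in[0,1]$, in $\Omega$, and put $h(t)=\langle u(b_t),v\rangle$. By (11), $h$ is nondecreasing on each set $\{t:b_t\in E_j\}$. By the Fact, it is nondecreasing on $[0,1]$.

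Let $g(t)=\psi(b_t)-\int_0^th$. Cut each of the sets above into finitely many pieces of diameter at most $\epsilon$. For $t<t'$ in one piece, both $\psi(b_{t'})-\psi(b_t)$ and $\int_t^{t'}h$ lie between $h(t)(t'-t)$ and $h(t')(t'-t)$. Hence
$$|g(t')-g(t)|\le\epsilon\big(h(t')-h(t)\big).$$
By the Fact, $\epsilon h+g$ and $\epsilon h-g$ are nondecreasing on $[0,1]$. Letting $\epsilon\to0$ shows that $g$ is constant, so
$$\psi(b+v)-\psi(b)=\int_0^1\langle u(b+tv),v\rangle\,dt.$$
Since $u$ is continuous, $\nabla\psi=u$. Since $h$ is nondecreasing on every segment, $\psi$ is convex.

*Case (B).* By Rademacher's theorem, $\psi$ and $u$ are differentiable almost everywhere. At such a point where (5) also holds, apply (11) with $b'=b+tv+o(t)$ in the same cell. This gives $\nabla\psi(b)=u(b)$ and $\langle Du(b)v,v\rangle\ge0$ for all $v$. The mollifications of $\psi$ are therefore locally convex, and their gradients are the mollifications of $u$. Passing to the limit proves the lemma. ∎

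## References

A. Benichoux, E. Vincent, and R. Gribonval. A fundamental pitfall in blind deconvolution with sparse and shift-invariant priors. *ICASSP*, 2013.

T. F. Chan and C.-K. Wong. Total variation blind deconvolution. *IEEE Trans. Image Processing*, 7, 1998.

M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, 27, 1992.

S. Durand and M. Nikolova. Stability of the minimizers of least squares with a non-convex regularization, Parts I and II. *Appl. Math. Optim.*, 53, 2006.

K. V. Gandikota, P. Chandramouli, and M. Moeller. On adversarial robustness of deep image deblurring. *ICIP*, 2022. arXiv:2210.02502.

R. Gribonval and M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vision*, 62, 2020. arXiv:1807.04014.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.

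M. Jin, S. Roth, and P. Favaro. Normalized blind deconvolution. *ECCV*, 2018.

P. C. Kainen, V. Kůrková, and A. Vogt. Approximation by neural networks is not continuous. *Neurocomputing*, 29, 1999.

F. Krahmer and D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.*, 74, 2021. arXiv:1902.11156.

H.-W. Kuo, Y. Lau, Y. Zhang, and J. Wright. Geometry and symmetry in short-and-sparse deconvolution. *SIAM J. Math. Data Sci.*, 2, 2020. arXiv:1901.00256.

A. Levin, Y. Weiss, F. Durand, and W. T. Freeman. Understanding and evaluating blind deconvolution algorithms. *CVPR*, 2009.

M.-H. Nguyen, E. Pauwels, and P. Weiss. A Morse–Bott framework for blind inverse problems: local recovery guarantees and the failure of the MAP. arXiv:2508.02923, 2025.

G. Ohayon, T. Michaeli, and M. Elad. The perception-robustness tradeoff in deterministic image restoration. *ICML*, 2024. arXiv:2311.09253.

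D. Perrone and P. Favaro. A clearer picture of total variation blind deconvolution. *IEEE Trans. Pattern Anal. Mach. Intell.*, 38, 2016. arXiv:1412.0251.

S. Pinilla and K. Egiazarian. Blind deconvolution via invex optimization. arXiv:2612.49735, 2026.

S. N. Ravi, R. Mehta, and V. Singh. Robust blind deconvolution via mirror descent. arXiv:1803.08137, 2018.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

Y. Zhang, Y. Lau, H.-W. Kuo, S. Cheung, A. Pasupathy, and J. Wright. On the global geometry of sphere-constrained sparse blind deconvolution. *CVPR*, 2017.
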